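# Quantum $X$-Secure $T$-Colluding Private Information Retrieval with $B$ Measuring Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much rate is lost in quantum private information retrieval when some servers destroy their share of the entanglement but never falsify their data. For $N$ servers with $X$-secure storage and $T$-private queries, let $k=N-X-T$ and $r=\min\{X+T,k\}$. All capacities are for many messages and vanishing error. If up to $B$ unidentified servers measure their shares in a fixed basis before the queries arrive, the capacity is $(k+(r-B)^+)/N$. If they may perform any measurement, it is $(k+(r-2B)^+)/N$. We then consider servers that lose their shares, say so, and send fallback answers. Counting the qudits received when the loss occurs, we find the capacity for one lost share. For $2\le k<X+T$ it is

$$\max\left\{\frac{2(k-1)}{N-1},\ \frac{(2k-1)N-k^2}{N^2-k}\right\}.$$

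For $2\le B\le r/2$ lost shares we give bounds, which meet in some regimes and differ by $O(N^{-3})$ for fixed $k$ and $B$.

## I. Introduction

In private information retrieval (PIR) [1], a user downloads one of $K$ messages from $N$ servers while hiding its index. When any $T$ servers may collude, the capacity tends to $1-T/N$ as $K$ grows [2]. When the storage must also be secret from any $X$ servers, the limit is $1-(X+T)/N$ [3]. We write

$$M=X+T,\qquad k=N-M,\qquad r=\min\{M,k\},$$

so the classical limit is $k/N$.

In quantum PIR (QPIR), the servers share an entangled state and answer with qudits. Superdense coding then raises the rate to $(k+r)/N$ [4], [5]. Nomeir, Aytekin and Ulukus [6] studied what Byzantine servers can do in this setting. Against $B$ of them, they achieved $\max\{k+r-4B,\,k-2B\}/N$ with zero error. Lu and Jafar [7] obtained this rate independently, and also treated coded storage and unresponsive servers. Eavesdroppers and symmetric privacy were added in [8].

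Our question comes from a side remark in [6]: servers that *measure* their qudits would break the entanglement and bring the rate down to the classical value. Such a fall is not inevitable, since the schemes of [6], [7] correct a measurement like any other error. Those schemes, however, beat $k/N$ only when $r>4B$. They charge the full Byzantine price to a server that may have done nothing wrong with its data. What is the price of breaking the entanglement alone?

In this paper, we answer this question for many messages and vanishing error. Each measurement in a fixed basis removes one of the $r$ units of superdense coding gain, and each arbitrary measurement removes two. For arbitrary measurements, the fall to the classical rate therefore occurs exactly when $2B\ge r$.

The most delicate case is a server that knows its share is gone and wants to help. It can send a fallback answer computed from its classical data, but the other servers answer without knowing of the loss. We count the qudits received when the loss occurs. For one lost share we find the capacity, which contains a quadratic term absent from the formulas above. For $2\le B\le r/2$ lost shares we give upper and lower bounds; a gap remains for some parameters.

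The closest converse that we know is that of Yao and Jafar [9] for computing a sum when quantum *answers* are erased. We borrow its use of weak monotonicity. Unreliable entanglement between a sender and a receiver is studied in [10], [11], where the encoder does not know what is lost. Fallback strategies after a loss have been studied for Bell tests [12]. Our schemes use replicated secret sharing and share conversion [13], [14], separate protection against shift and phase errors [15], and hashing to select among candidate messages, as in classical Byzantine PIR [16]. Averaging entropy inequalities over subsets is familiar from quantum Singleton bounds [17]. The main new ingredients are the fallback schemes of Section IV-B and the converse of Section V-B.

## II. Problem Formulation

Let $X\ge0$, $T\ge1$, $k\ge1$ and $B\ge1$. Logarithms are to base $q$, $H(\cdot)$ is the von Neumann entropy, and $x^+=\max\{x,0\}$.

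The messages $W_1,\dots,W_K$ are independent and uniform on $\mathbb F_q^L$. Server $n$ stores $S_n$, where $S_{[N]}$ is any randomized function of the messages such that

$$I(W_{[K]};S_{\mathcal X})=0,\qquad |\mathcal X|\le X.$$

It also holds a finite-dimensional *share* $E_n$ of a joint quantum state that is independent of all classical data.

To retrieve $W_\theta$, the user generates classical queries $Q_{[N]}$ from $\theta$ and independent private randomness. For $|\mathcal T|\le T$, the distribution of $Q_{\mathcal T}$ must not depend on $\theta$. Server $n$ applies to $E_n$ a quantum channel determined by $(S_n,Q_n)$ and sends the output $A_n$, of size $d_n=\log\dim A_n$. The servers do not communicate during the retrieval. The user may decode with any measurement.

A set $\mathcal B$ of at most $B$ servers is affected in one of three ways. The first two leave $\mathcal B$ unknown to the user.

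**Definition 1 (Fixed-basis measurement).** The scheme specifies an orthonormal basis of each $E_n$. Before the queries arrive, each server in $\mathcal B$ measures its share in that basis. It then follows the protocol.

**Definition 2 (Arbitrary measurement).** Before the queries arrive, the servers in $\mathcal B$ apply any general measurement to $E_{\mathcal B}$. They then follow the protocol. Since the outcome is not used, this amounts to an arbitrary quantum operation on $E_{\mathcal B}$.

**Definition 3 (Declared loss).** The servers in $\mathcal B$ no longer have their shares. In place of $A_n$, each sends a *fallback answer* $F_n$, a quantum system of size $d_n'$ prepared from $(S_n,Q_n)$ alone. The user learns $\mathcal B$ with the answers.

Under Definitions 1 and 2 the download is $D=\sum_n d_n$. Under Definition 3 we count what is received when $B$ shares are lost, in the spirit of robust PIR [2]:

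$$D=\max_{|\mathcal B|=B}\Big(\sum_{n\notin\mathcal B}d_n+\sum_{n\in\mathcal B}d_n'\Big).$$

A rate $R$ is achievable if, for every $K$, there are schemes with $L\to\infty$ and $\liminf L/D\ge R$ whose error probability tends to zero. The convergence must be uniform over $\theta$, over all $|\mathcal B|\le B$ including $\mathcal B=\emptyset$, and over all permitted measurements. The suprema of achievable rates are $C_{\rm fix}$, $C_{\rm arb}$ and $C_{\rm dec}$.

## III. Main Results

**Theorem 1.** The capacities with $B$ measuring servers are

$$C_{\rm fix}=\frac{k+(r-B)^+}{N},\qquad C_{\rm arb}=\frac{k+(r-2B)^+}{N}.$$

**Theorem 2.** With one declared loss ($B=1$),

$$C_{\rm dec}=\begin{cases}\dfrac kN, & r=1,\\[2mm] \dfrac{N-2}{N-1}, & 2\le M\le k,\\[2mm] \max\left\{\dfrac{2(k-1)}{N-1},\ \dfrac{(2k-1)N-k^2}{N^2-k}\right\}, & 2\le k<M.\end{cases}$$

These rates are achieved with zero error.

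For several losses, define

$$R_0=\frac{k+r-2B}{N-B},\qquad R(m)=\frac{(2k-B)m-k^2}{Nm-Bk}.$$

Under our download count, $R_0$ is the known rate obtained by treating the affected servers as unresponsive [7].

**Theorem 3.** Let $2B\le r$. If $M\le k$ or $k^2\ge B(N-B)$, then $C_{\rm dec}=R_0$. If $k<M$, then

$$\max\{R_0,R(N-B)\}\ \le\ C_{\rm dec}\ \le\ \max\{R_0,R(N)\}.$$

Expanding both bounds in $1/N$ gives the following.

**Corollary 1.** For fixed $B$ and $k\ge2B$, as $N\to\infty$,

$$C_{\rm dec}=\frac{2k-B}{N}-\frac{k^2}{N^2}+O(N^{-3}).$$

Our last result shows that ordinary projective measurements are as harmful as arbitrary operations, at least when the shares have subexponentially many qudits.

**Theorem 4.** Consider only schemes with $\log\dim E_n\le q^{o(L)}$. The capacity remains $(k+(r-2B)^+)/N$ if, in Definition 2, each server in $\mathcal B$ can only measure its own share in an orthonormal basis of its choice.

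**Remark 1.** Take $N=10$, $X+T=8$ and $B=1$. The classical rate is $1/5$, and the Byzantine rate of [6] is zero. We obtain $C_{\rm arb}=1/5$ and $C_{\rm fix}=3/10$. Treating a declared loss as an erasure gives $2/9$, whereas $C_{\rm dec}=13/49$.

## IV. Achievable Schemes

By grouping symbols and passing to an extension field, we may take $q$ large. Then any fixed number of nonzero polynomials of bounded degree are simultaneously nonzero at some point. We call such a point a *generic* choice.

All our schemes use the same storage and queries. Let $\mathbf 1_\theta\in\mathbb F_q^K$ be the $\theta$th unit vector, and write

$$[W_1\ \cdots\ W_K]=\sum_{|\mathcal X|=X}V_{\mathcal X},\qquad \mathbf 1_\theta=\sum_{|\mathcal T|=T}Z_{\mathcal T},$$

with summands uniform subject to these equations. Server $n$ stores every $V_{\mathcal X}$ with $n\notin\mathcal X$ and receives every $Z_{\mathcal T}$ with $n\notin\mathcal T$. Each coalition misses the summand indexed by itself, so security and privacy hold.

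**Lemma 1.** Let $\Gamma_1,\dots,\Gamma_N$ be matrices with $\ell$ rows, such that the columns of any $k$ of them span $\mathbb F_q^\ell$. For every $\ell\times L$ matrix $G$, the servers can locally compute vectors $x_n$ with $\sum_n\Gamma_nx_n=GW_\theta$.

*Proof.* We have $W_\theta=\sum_{\mathcal X,\mathcal T}V_{\mathcal X}Z_{\mathcal T}$. Each term is known to the servers outside $\mathcal X\cup\mathcal T$, of which there are at least $k$. Choose matrices $G_n^{\mathcal X,\mathcal T}$, zero for $n\in\mathcal X\cup\mathcal T$, with $\sum_n\Gamma_nG_n^{\mathcal X,\mathcal T}=G$. Put $x_n=\sum_{\mathcal X,\mathcal T}G_n^{\mathcal X,\mathcal T}V_{\mathcal X}Z_{\mathcal T}$. ∎

Let $\mathrm{RS}_j$ be the nested $[N,j]$ Reed–Solomon codes on fixed evaluation points. Let $h_1,\dots,h_N\in\mathbb F_q^k$ be the columns of a parity-check matrix of $\mathrm{RS}_M$. Any $k$ of them are independent. Taking $\Gamma_n=h_n$ and sending $x_n$ in a fresh qudit achieves $k/N$ in all three models. We may therefore assume $B\le r$.

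For a linear code $\mathcal C\subseteq(\mathbb F_q^m)^N$, let the servers share $|\mathcal C\rangle\propto\sum_{c\in\mathcal C}|c\rangle$, with $m$ qudits each. Server $n$ applies the generalized Pauli operator $\mathsf X(a_n)\mathsf Z(b_n)$, where $a_n,b_n\in\mathbb F_q^m$, and sends its qudits. The next lemma is the usual discretization of errors, also used in [6], [7].

**Lemma 2.** Suppose any operation acts on the shares in $\mathcal B$ before encoding. One fixed measurement gives the user the cosets

$$a+\Delta+\mathcal C\qquad\text{and}\qquad b+\Delta'+\mathcal C^\perp,$$

where $\Delta,\Delta'$ are supported on $\mathcal B$ and their distribution does not depend on $(a,b)$. If the operation is a computational-basis measurement, then $\Delta=0$.

*Proof.* Up to phases, the states $\mathsf X(u)\mathsf Z(v)|\mathcal C\rangle$ form an orthonormal basis labeled by $(u+\mathcal C,v+\mathcal C^\perp)$. The user measures in this basis. Every Kraus operator on $\mathcal B$ is a linear combination of Pauli operators supported on $\mathcal B$. Hence, before encoding, only labels with representatives supported on $\mathcal B$ can occur. Encoding translates the labels by $(a,b)$. Diagonal Kraus operators involve only $\mathsf Z$ operators. ∎

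The same description applies to lost shares: the user substitutes fresh qudits for the missing ones, and the missing encodings are absorbed into $\Delta,\Delta'$.

Call $\mathcal C$ *$j$-MDS* if its projection onto any $j$ servers is bijective.

**Lemma 3.** Let $\mathcal C$ be $j$-MDS, with $B\le j\le k$. The phases $b$ can deliver $(j-B)m$ message symbols to a user who knows a $B$-set containing the affected servers.

*Proof.* Let $[\Gamma_1\cdots\Gamma_N]$ be a generator matrix of $\mathcal C$. Choose a generic $jm\times(j-B)m$ matrix $G$, so that $[G\ \Gamma_{\mathcal B}]$ is invertible whenever $|\mathcal B|=B$. By Lemma 1, the servers can arrange $\sum_n\Gamma_nb_n=Gw$, where $w$ is the desired part of $W_\theta$. The second coset gives $Gw+\sum_{n\in\mathcal B}\Gamma_n\Delta_n'$, which determines $w$. ∎

### A. Measuring Servers

Let $\mathcal C$ consist of $m$ copies of $\mathrm{RS}_r$. The phases deliver $(r-B)m$ symbols. Since $\mathrm{RS}_r\subseteq\mathrm{RS}_M$, the first coset gives $\sum_nh_n(a_n+\Delta_n)^t$. The shifts thus deliver $km$ symbols if $\Delta=0$. Otherwise they deliver $(k-B)m$ symbols, by the argument of Lemma 3. For declared losses with empty fallback answers, this achieves $R_0$.

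For Theorem 1, we must dispense with knowledge of $\mathcal B$. Use the same matrices in each of the $m$ copies, and view $W_\theta$ as a matrix with $m$ columns. The user appends to all queries one uniform matrix $\Xi\in\mathbb F_q^{m\times\lceil\sqrt m\rceil}$, independent of everything else. Each server also sends $a_n^t\Xi$ and $b_n^t\Xi$ in fresh qudits. These values are correct at every server, so by linearity the user obtains $W_\theta\Xi$.

The user decodes once for each $B$-set and outputs a candidate $\widehat W$ with $\widehat W\Xi=W_\theta\Xi$. At least one candidate is correct. Each difference $\widehat W-W_\theta$ depends only on the guessed set and $(\Delta,\Delta')$, so it is independent of $\Xi$. The error probability is therefore at most $\binom NBq^{-\sqrt m}$. The extra download is $o(m)$. This proves achievability in Theorems 1 and 4.

### B. Fallback Answers

Let $B<k<M$. We use a $k$-MDS code, so the phases deliver $(k-B)m$ symbols. The aim is to let a fallback answer replace the lost *shift*. The obstacle is that the user sees the other shifts only modulo $\mathcal C$. We remove it by leaving $k$ directions unshifted at each server, so that they reveal information about the masking codeword.

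**Any number of losses.** Let $m=N-B$, and let $\mathcal C$ consist of $m$ copies of $\mathrm{RS}_k$. Choose $k\times m$ matrices $U_n$ such that

$$c\mapsto(U_nc_n)_{n\in\mathcal J}\quad\text{is injective on }\mathcal C\text{ for every }|\mathcal J|=m. \tag{1}$$

For one set $\mathcal J$, this is the nonvanishing of a $km\times km$ determinant. To see that it can hold, identify $\mathcal J$ with $\mathbb Z_m$ and let $U_n$ select coordinates $n,\dots,n+k-1$. Each Reed–Solomon word is then read at $k$ points. A generic choice therefore satisfies (1) for all $\mathcal J$, and each $\ker U_n$ has dimension $m-k$.

By Lemma 1, the servers compute $x_n\in\mathbb F_q^{m-k}$ such that $\sum_nh_nx_n^t$ consists of $k(m-k)$ message symbols. Server $n$ takes $a_n$ to be the image of $x_n$ under a fixed isomorphism onto $\ker U_n$. Its fallback answer is $x_n$.

The user picks a representative $y=a+\Delta+c$ of the first coset. For $n\notin\mathcal B$ we have $U_ny_n=U_nc_n$. By (1), the user finds $c$, and hence $x_n$ for all $n\notin\mathcal B$. The fallback answers supply the rest. Thus

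$$L=(k-B)m+k(m-k),\qquad D=m^2+B(m-k)=Nm-Bk,$$

and the rate is $R(N-B)$.

**One loss.** For $B=1$ we can do better, because the user need not find all of $c$. Let $m=N=M+k$. Parametrize $\mathcal C$ by $z_1,\dots,z_N\in\mathbb F_q^k$:

$$c_n=\Big(\sum_{i}P_{ni}z_i,\ z_n\Big)\in\mathbb F_q^M\times\mathbb F_q^k .$$

The $M\times k$ matrices $P_{ni}$ are subject to the linear conditions

$$P_{ii}=0,\qquad \sum_nh_n\otimes P_{ni}=0,\qquad i\in[N]. \tag{2}$$

**Lemma 4.** For a generic solution of (2), the code $\mathcal C$ is $k$-MDS.

*Proof.* The projection onto a $k$-set $\mathcal J$ is bijective exactly when the $kM\times kM$ block matrix $(P_{ni})_{n\in\mathcal J,\,i\notin\mathcal J}$ is invertible. This matrix can be prescribed arbitrarily subject to (2). Indeed, for each $i\notin\mathcal J$ there are $M-1\ge k$ indices $n\notin\mathcal J\cup\{i\}$. Their vectors $h_n$ span $\mathbb F_q^k$, so their blocks $P_{ni}$ can cancel the prescribed terms. For $i\in\mathcal J$, take $P_{ni}=0$ for all $n$. Each determinant is therefore a nonzero polynomial on the solution space of (2). ∎

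The servers compute $x_n\in\mathbb F_q^M$ such that $\sum_nh_nx_n^t$ consists of $kM$ message symbols. They use $a_n=(x_n,0)$, with fallback answer $x_n$. At every unaffected server, the user's representative of the first coset equals $(v_n,z_n)$, where

$$v_n=x_n+\sum_iP_{ni}z_i .$$

If share $n$ is lost, the user knows $x_n$ and all $z_i$ with $i\ne n$. Since $P_{nn}=0$, this determines $v_n$. With or without a loss, the user can therefore compute $\sum_nh_nv_n^t$, which equals $\sum_nh_nx_n^t$ by (2). Hence

$$L=(k-1)N+kM=(2k-1)N-k^2,\qquad D=(N-1)N+M=N^2-k.$$

This completes achievability in Theorems 2 and 3.

## V. Converse Proofs

We use the standard entropy inequalities of [18]: strong subadditivity, weak monotonicity $H(A|B)+H(A|C)\ge0$, the Araki–Lieb inequality, and the Fano and Holevo bounds.

Let $d$ and $d'$ be the averages of $d_n$ and $d_n'$, with $d'=0$ under Definitions 1 and 2. Under Definition 3,

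$$D\ge(N-B)d+Bd'.$$

We write $\lesssim$ and $\approx$ for relations that hold up to $O((d+d')/K)+o(d+d')$. The constants depend only on $N$, and the $o(\cdot)$ term is for fixed $K$ and $L\to\infty$. Holevo's bound gives $L=O(d)$, so terms of size $o(L)$ are included. These errors disappear from the rate when $L\to\infty$ and then $K\to\infty$.

Since $F_n$ does not use the share, we may imagine that every server prepares *both* $A_n$ and $F_n$.

**Lemma 5.** There is an index $\theta$ such that

$$I(W_\theta;A_{\mathcal M}F_{\mathcal M}\mid Q_{[N]})\approx0\qquad\text{for all }|\mathcal M|=M. \tag{3}$$

One index can be chosen for up to $2^N$ given shared states at once.

*Proof.* Split $\mathcal M$ into $\mathcal X$ and $\mathcal T$ of sizes $X$ and $T$, and let $\Omega=(E_{\mathcal X},S_{\mathcal X},A_{\mathcal T},F_{\mathcal T})$. By data processing, the left side of (3) is at most $I(W_\theta;\Omega|Q_{[N]})$. This equals $I(W_\theta;\Omega|Q_{\mathcal T})$, because the state of $(W_{[K]},\Omega)$ depends on the queries only through $Q_{\mathcal T}$.

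By privacy, the joint state of $(W_{[K]},\Omega,Q_{\mathcal T})$ is the same for every requested index. Independence of the messages and $X$-security give

$$\sum_\theta I(W_\theta;\Omega|Q_{\mathcal T})\le I(W_{[K]};\Omega|Q_{\mathcal T})=I(W_{[K]};A_{\mathcal T}F_{\mathcal T}|E_{\mathcal X}S_{\mathcal X}Q_{\mathcal T})\le2N(d+d').$$

Sum over the sets and the states, and choose the best $\theta$. ∎

Fix this index, and write $W=W_\theta$ and $Y=(W_{[K]},S_{[N]})$. From now on, every entropy is conditioned on $Q_{[N]}$. It is also averaged over all $N!$ simultaneous relabelings of the server sets involved, including $\mathcal B$. It then depends only on the sizes of these sets and their intersections.

Let $g(j)=H(A_{\mathcal J}|Y)$ for $|\mathcal J|=j$, with no measuring servers. For $i\le j$, subadditivity and the Araki–Lieb inequality give

$$|g(j)-g(i)|\le g(j-i)\le(j-i)g(1)\le(j-i)d. \tag{4}$$

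Weak monotonicity for disjoint sets of sizes $j-i$, $i$ and $i$ gives

$$g(i)\le g(j)\qquad\text{if } i\le j\text{ and } i+j\le N. \tag{5}$$

For $B\le M$, apply (5) with $i=\min\{B,M-B\}$ and $j=N-B$, and then apply (4). This yields

$$g(M-B)-g(N-B)\le(M-2B)^+d. \tag{6}$$

### A. Measuring Servers

Both formulas in Theorem 1 are constant for $B\ge r$, so assume $B\le r$. Let $|\mathcal B|=B$, and let $\tilde A_n$ be the answers actually sent. For any $M$-set $\mathcal M$, decodability and (3) give

$$L\approx I(W;\tilde A_{\mathcal M^c}|\tilde A_{\mathcal M})\le kd-H(\tilde A_{\mathcal M^c}|\tilde A_{\mathcal M}Y). \tag{7}$$

For a fixed-basis measurement, condition the last entropy also on the outcomes $O$, which cannot increase it. Given $(Y,O)$, each measuring server's answer is in a product state with all other answers. That entropy is therefore at least

$$H(\tilde A_{\mathcal M^c\setminus\mathcal B}|\tilde A_{\mathcal M\setminus\mathcal B}YO)\ge-\min\{|\mathcal M^c\setminus\mathcal B|,|\mathcal M\setminus\mathcal B|\}\,d.$$

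Placing $\mathcal B$ inside the smaller of $\mathcal M$ and $\mathcal M^c$ gives $L\lesssim(k+r-B)d$.

For an arbitrary measurement, let each server in $\mathcal B$ replace its share by a fresh copy of that share's reduced state. For $n\in\mathcal B$ we then have, in fact exactly,

$$I(\tilde A_n;\tilde A_{[N]\setminus\{n\}}|Y)\approx0,\qquad H(\tilde A_n|Y)\approx g(1). \tag{8}$$

Consequently $H(\tilde A_{\mathcal J}|Y)\approx g(|\mathcal J\setminus\mathcal B|)+|\mathcal J\cap\mathcal B|\,g(1)$ for every $\mathcal J$.

If $\mathcal B\subseteq\mathcal M$, then (6) and (7) give

$$L\lesssim kd+g(M-B)-g(N-B)\le\big(k+(M-2B)^+\big)d. \tag{9}$$

If $\mathcal B\subseteq\mathcal M^c$, then (4) and (7) give

$$L\lesssim kd+g(M)-g(N-B)-Bg(1)\le kd+(k-2B)g(1)\le\big(k+(k-2B)^+\big)d.$$

The smaller of these two bounds proves Theorem 1. ∎

### B. Declared Losses

For $B\le M$, the bound (9) also holds for declared losses. Its proof needs only that $\mathcal B\subseteq\mathcal M$ and that, given $Y$, the affected answers are in a product state with the rest. If $2B\le M\le k$, it gives $L\lesssim(N-2B)d$, and hence $C_{\rm dec}=R_0$.

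The remaining cases rest on the following idea. If a fallback answer can stand in for a regular answer, then the regular answers must carry information about it. They must do so for many servers at once, since the location of the loss is not known in advance. This uses up their dimensions.

Let $B\le k$ and $p=k-B$. Partition the servers into sets $\mathcal M,\mathcal P,\mathcal B$ of sizes $M,p,B$. Define

$$\psi(u,v)=H(W|A_{\mathcal B^c}F_{\mathcal I}),\qquad |\mathcal I\cap\mathcal B|=u,\quad|\mathcal I\setminus\mathcal B|=v.$$

This function is nonnegative and nonincreasing in each argument. Decodability gives $\psi(B,v)\approx0$ and $H(W|A_{[N]})\approx0$. Put

$$\gamma=\frac{\psi(0,M)}B,\qquad s_i=H(A_{[N]}|F_{\mathcal I})\ \text{ for }|\mathcal I|=i,\qquad e=g(M)-g(N-B).$$

By (4), $e\le pd$. Given $Y$, the fallback answers are in a product state with $A_{[N]}$. Thus, for disjoint $\mathcal J,\mathcal J'$ and any $\mathcal I$,

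$$H(A_{\mathcal J}|A_{\mathcal J'}F_{\mathcal I})\ge H(A_{\mathcal J}|A_{\mathcal J'}F_{\mathcal I}W)\ge g(|\mathcal J|+|\mathcal J'|)-g(|\mathcal J'|). \tag{10}$$

**Lemma 6.** For $B\le k$,

$$B\gamma\le\psi(0,0)\lesssim Bd', \tag{11}$$

$$s_i-s_{i+1}\gtrsim\gamma\qquad(B-1\le i<M), \tag{12}$$

$$L\lesssim s_M, \tag{13}$$

$$L-B\gamma\lesssim H(A_{\mathcal P}|A_{\mathcal M}F_{\mathcal M})+e. \tag{14}$$

*Proof.* We have $\psi(0,0)\approx I(W;F_{\mathcal B}|A_{\mathcal B^c})$. This is at most $Bd'$, since $H(F_{\mathcal B}|A_{\mathcal B^c}W)\ge H(F_{\mathcal B}|Y)\ge0$. This proves (11).

For (12), fix $0\le u<B$. Take $|\mathcal I|=i$ with $|\mathcal I\cap\mathcal B|=u$, and take $n\in\mathcal B\setminus\mathcal I$. Because $A_{[N]}$ determines $W$,

$$\begin{aligned}s_i-s_{i+1}&=I(A_{[N]};F_n|F_{\mathcal I})\approx I(A_{[N]}W;F_n|F_{\mathcal I})\\&\ge I(W;F_n|A_{\mathcal B^c}F_{\mathcal I})=\psi(u,i-u)-\psi(u+1,i-u).\end{aligned}$$

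The sum of the right side over $u$ is

$$\psi(0,i)-\psi(B,i-B+1)+\sum_{u=1}^{B-1}\big[\psi(u,i-u)-\psi(u,i-u+1)\big]\gtrsim\psi(0,i)\ge B\gamma.$$

Dividing by $B$ gives (12).

For (13), equations (3) and (10) give $L\approx I(W;A_{[N]}|F_{\mathcal M})\le s_M-g(N)\le s_M$.

Finally, (3) gives $L-B\gamma\approx I(W;A_{\mathcal P}|A_{\mathcal M}F_{\mathcal M})$, and (10) then gives (14). ∎

**Lemma 7.** Let $B<k<M$ and $\kappa=B(N-B)-k^2$. Then

$$L\lesssim2pd+B\gamma, \tag{15}$$

$$kL\lesssim pNd-p(M-B)\gamma+B^2d', \tag{16}$$

$$ML\lesssim2pMd+\kappa\gamma+B^2d'. \tag{17}$$

*Proof.* Inequality (15) follows from (14) and $e\le pd$.

Next we bound $s_B$. By (3) and (11), $I(W;A_{\mathcal P}|A_{\mathcal M})\approx L-\psi(0,0)\gtrsim L-Bd'$. Hence

$$H(A_{\mathcal P}|A_{\mathcal M}W)\lesssim pd-L+Bd'.$$

When answers are added one at a time, the averaged conditional entropy increments are nonincreasing, by strong subadditivity. Therefore

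$$H(A_{\mathcal B}|A_{\mathcal B^c}W)\le\frac Bp\,H(A_{\mathcal P}|A_{\mathcal M}W).$$

Since $(A_{\mathcal B^c},F_{\mathcal B})$ determines $W$, we also have $H(A_{\mathcal B}|A_{\mathcal B^c}F_{\mathcal B})\lesssim H(A_{\mathcal B}|A_{\mathcal B^c}W)$. Adding $H(A_{\mathcal B^c}|F_{\mathcal B})\le(N-B)d$ and multiplying by $p$ gives

$$p\,s_B\lesssim pNd-BL+B^2d'. \tag{18}$$

By (12) and (13), $L\lesssim s_B-(M-B)\gamma$. Together with (18), this proves (16).

For (17), take $\mathcal I\subset\mathcal M$ with $|\mathcal I|=k$. Add the $M-B$ answers in $\mathcal B^c\setminus\mathcal I$ one at a time, ending with the $p$ answers in $\mathcal P$. Monotonicity of the increments gives

$$H(A_{\mathcal P}|A_{\mathcal M}F_{\mathcal M})\le H(A_{\mathcal P}|A_{\mathcal M}F_{\mathcal I})\le\frac p{M-B}\Big[s_k-H(A_{\mathcal B}|A_{\mathcal B^c}F_{\mathcal I})-H(A_{\mathcal I}|F_{\mathcal I})\Big].$$

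By decodability, (10) and (4), the two subtracted terms satisfy

$$H(A_{\mathcal B}|A_{\mathcal B^c}F_{\mathcal I})\approx\psi(0,k)+H(A_{\mathcal B}|A_{\mathcal B^c}F_{\mathcal I}W)\ge B\gamma+g(N)-g(N-B),$$

$$H(A_{\mathcal I}|F_{\mathcal I})\ge g(k)\ge g(M)-g(N).$$

Also $s_k\lesssim s_B-p\gamma$ by (12). The bracket is therefore $\lesssim s_B-k\gamma-e$. Substituting into (14) gives

$$(M-B)(L-B\gamma)\lesssim p\,s_B-pk\gamma+(M-k)e.$$

Now use (18) and $e\le pd$. Since $N+M-k=2M$ and $B(M-B)-pk=\kappa$, we obtain (17). ∎

*Proof of the upper bounds in Theorem 3.* The remaining case is $2B\le k<M$. Here $B\le p$ and $R_0=2p/(N-B)\ge k/(N-B)$.

Suppose $\kappa\le0$. Adding $-\kappa/B$ times (15) to (17) gives

$$(M-\kappa/B)(L-2pd)\lesssim B^2d'.$$

Here $M-\kappa/B=(k^2-kB+B^2)/B\ge k$. Moreover, $\kappa\le0$ implies $B/k\le k/(N-B)\le R_0$. Hence $L\lesssim2pd+R_0Bd'\le R_0D$.

Suppose $\kappa>0$. From (11) and (17),

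$$L\lesssim2pd+\frac{BN-k^2}{M}\,d'. \tag{19}$$

At $(d,d')=(1,0)$ the right side equals $R_0$ times $(N-B)d+Bd'$. At $(d,d')=(1,M/N)$ it equals $R(N)$ times that quantity. By linearity, the bound follows whenever $d'\le Md/N$.

For longer fallback answers, add $\kappa$ times (16) to $p(M-B)$ times (17). This eliminates $\gamma$. The coefficient of $L$ becomes $(M-k)(Np+B^2)$, and that of $d'$ becomes $(M-k)kB^2$. Both (16) and (17) are equalities at $\gamma=d'=Md/N$ and $L=(2k-B-k^2/N)d$. The result can therefore be written as

$$L\lesssim\Big(2k-B-\frac{k^2}N\Big)d+\frac{kB^2}{Np+B^2}\Big(d'-\frac MNd\Big). \tag{20}$$

The first term is $R(N)(N-B+BM/N)d$. The coefficient in the second is at most $kB/N\le BR_0$. Thus $L\lesssim\max\{R_0,R(N)\}D$ also when $d'\ge Md/N$. ∎

*Proof of the upper bounds in Theorem 2.* Let $B=1$, so that $D\ge(N-1)d+d'$. The cases with $r\ge2$ follow from Theorem 3.

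If $M=1$, then (9) gives $L\lesssim kd$. By (5), $e=g(1)-g(N-1)\le0$, so (11) and (14) give $L\lesssim(k-1)d+d'$. Adding the first bound to $k$ times the second gives $NL\lesssim k(kd+d')\le kD$.

If $k=1$, then $p=e=0$, and (11) and (14) give $L\lesssim\gamma\lesssim d'$. By (12) and (13), $L\lesssim Nd-M\gamma$, so $L\lesssim d$. Hence $NL\lesssim D$. ∎

**Remark 2.** The quadratic term does not come from our way of counting the download. Suppose instead that $d_n'=d_n$ is required, so that $D=\sum_nd_n$ as in [6]. Let $B=1$ and $2\le k<\sqrt N$. Pad the fallback answers in the one-loss scheme, and set $d'=d$ in (20), whose derivation also covers $\kappa=0$. The resulting capacity $C$ satisfies

$$2k-1-\frac{k^2}{N}\ \le\ NC\ \le\ 2k-1-\frac{k^2}{N+1/(k-1)}.$$

## VI. Restriction to Projective Measurements

To prove Theorem 4, it suffices to obtain (8) using projective measurements. A server cannot simply choose a uniformly random basis, since that may change its reduced state and alert its own encoder. It instead randomizes the basis within subspaces on which the reduced state is nearly flat.

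**Lemma 8.** Let $\sigma$ be a state of dimension $\nu$, let $0<\delta<1$, and put $\mu=\lceil\ln(\nu/\delta)/\ln(1+\delta)\rceil$. There is a random orthonormal basis whose averaged measurement channel $\mathcal N$ has the following properties.

1. $\|\mathcal N(\sigma)-\sigma\|_1\le3\delta$.
2. For any input and any reference system, the mutual information between the output and the reference is at most $\log(2\mu+2)$.

*Proof.* For $1\le j\le\mu$, let $\Pi_j$ be the spectral projector of $\sigma$ for the interval $((1+\delta)^{-j},(1+\delta)^{1-j}]$. Let $\Pi_0$ project onto the remaining eigenvectors, so that $\operatorname{tr}(\Pi_0\sigma)\le\delta$. Let $\nu_j$ be the rank of $\Pi_j$, and choose a Haar-random basis in each nonzero block.

A uniform unit vector $\phi$ in block $j$ satisfies $\mathbb E\,|\phi\rangle\langle\phi|^{\otimes2}=(I+\mathrm{SWAP})/(\nu_j(\nu_j+1))$. It follows that

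$$\mathcal N(\omega)=\sum_j\frac{\Pi_j\omega\Pi_j+\operatorname{tr}(\Pi_j\omega)\Pi_j}{\nu_j+1}.$$

Thus $\mathcal N$ measures the block index, keeps the state with probability $1/(\nu_j+1)$, and otherwise replaces it by the maximally mixed state of the block.

Applied to $\sigma$, this channel preserves the eigenvectors and the weight of each block. For $j\ge1$ it also keeps each eigenvalue in its interval. These blocks contribute at most $\delta$ to the trace norm, and block $0$ contributes at most $2\delta$. This proves the first property.

For the second, append to the output both the block index and a flag recording whether the state was kept. This cannot decrease the mutual information. The index contributes at most $\log(\mu+1)$. Given the index, the flag is independent of the reference. The rest contributes at most $\max_j 2\log\nu_j/(\nu_j+1)\le\log2$. ∎

Let each server in $\mathcal B$ independently apply this measurement, with $\sigma$ its reduced state and $\delta=1/L$. This is a mixture of permitted measurements, so the scheme must tolerate it. The assumption on the shares gives $\log\mu=o(L)$. The second property and data processing then give the first relation in (8). The first property and Fannes' continuity inequality [18] give the second. The argument of Section V-A now proves Theorem 4. ∎
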